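# Asymptotically Worst Orderings for Randomized Move-To-Front and Time-Stamp Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract** Relative worst order analysis charges an algorithm for the worst permutation of a request sequence. For Move-To-Front, this permutation is found by watching the list, which an oblivious adversary cannot do when the algorithm is randomized. We show that, on lists of any length, spreading the requests to each item evenly is worst, up to an additive constant, for BIT, Randomized-Move-To-Front, and every other algorithm in which moves to the front are triggered by independent stationary copies of a finite irreducible Markov chain, one per item. We also find orderings that are worst up to an additive constant for the randomized Time-Stamp algorithms and for COMB. Comparing any two of these algorithms then reduces to comparing two explicit functions of one variable. We determine the limit of each algorithm's worst order ratio on long lists; over the Markov chain algorithms, its infimum is $4/3$. Finally, we answer a question of Ehmsen, Kohrt, and Larsen by showing that neither of the two properties behind their factoring lemma implies the other.

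## 1 Introduction

The static list accessing problem [7,20] is a standard test case for performance measures for online algorithms. Ehmsen, Kohrt, and Larsen [14] studied it under relative worst order analysis [10,11], where two algorithms are compared on their respective worst permutations of the same requests. Definitions of the algorithms and the measure are given in Sections 2 and 3.

Their comparison of Move-To-Front, Time-Stamp, and Frequency-Count rests on a simple description of the worst permutation: among the remaining requests, always choose the item farthest back in the list. This ordering is also worst for each pair of items, so the analysis factors into lists of length two.

We ask what takes the place of this ordering when the algorithm is randomized. An oblivious adversary does not know which item is farthest back, and it is not clear that orderings which are worst for the individual pairs fit together into one sequence. To our knowledge, the only cases treated so far are on two items [14]: the sequences $\langle (b,a^m)^n\rangle$, $m\ge2$, for BIT, and, by a case analysis, $\langle (b,a,a)^n\rangle$ for Randomized-Move-To-Front (RMTF).

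We answer the question for the algorithms below, for all request sequences and all list lengths. Call an ordering *asymptotically worst* if its cost is within an additive constant of the maximum, the constant depending only on the algorithm and the list length. The results are the following.

- The *even ordering* is asymptotically worst for all Markov-Move-To-Front algorithms with stationary initial states. These include BIT, RMTF, COUNTER, and RANDOM-RESET. The adversary need not know which of them it faces (Theorem 1).
- For Time-Stamp with parameter $p$, one of three explicit orderings is asymptotically worst, with changes at $p=(3-\sqrt5)/2$ and $p=1/2$. One of the three also serves for COMB (Theorem 2).
- On long lists, the worst order ratio of a Markov-Move-To-Front algorithm tends to $2\,\mathbb E[\sqrt K]\,\mathbb E[\sqrt K-\sqrt{K-1}]$, where $K$ says how many of its own accesses ago an item was last moved. The infimum over this family is $4/3$ (Theorem 3).
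- The algorithms that move an item on every $k$th access, with random offsets, improve strictly with $k$. Each Markov-Move-To-Front algorithm is beaten by one of them, and $k=5$ beats COMB and all the Time-Stamp algorithms (Theorem 4).
- BIT and RMTF, found incomparable in [14], are both beaten by $k=3$. If RMTF moves with probability $p$, it is comparable to BIT exactly when $p\ge2/3$ (Theorem 5).
- For deterministic algorithms, neither the pairwise property nor the worst order projection property implies the other (Theorem 6). This was left open in [14].

Several of our tools have a history. Describing algorithms by critical requests is due to Ambühl, Gärtner, and von Stengel [5]. That evenly spaced binary sequences are extremal for convex costs goes back to Hubbard [18] and Hajek [17], and we use the same kind of convexity argument. On larger alphabets, sequences in which each letter is balanced against all the others together exist only for special frequencies [4]. List factoring needs balance only within each pair, and billiard words [6], of which the even ordering is one, provide that for all frequencies.

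The closest earlier bounds compare an algorithm to the best static list. For Move-To-Front, the ratio is 2 on arbitrary sequences [7] and $\pi/2$ on independent, identically distributed requests [12,16]. Both constants are instances or limits of the formula in Theorem 3, whose proof uses a Hilbert-type inequality of the kind in [12] and the frequencies from [16]. For counter-based rules under independent requests, see [8], and for recent work on Transpose in that model, see [13]. With a learning algorithm, the ratio can be brought down to $1+\varepsilon$ on every sequence [9], so $4/3$ is a limit of the Markov chain family only.

## 2 List Accessing

A list $\mathcal L$ holds $\ell\ge2$ items. Accessing the item in position $j$ costs $j$ in the *full cost model* and $j-1$ in the *partial cost model*. The accessed item may then be moved forward for free. Any other exchange of adjacent items is a *paid transposition* and costs one. We write $A(I)$ and $A^\star(I)$ for the expected full and partial cost of algorithm $A$ on the fixed sequence $I$, and $n_x$ for the number of requests to $x$ in $I$. Results are for the full cost model unless stated otherwise.

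We consider the following algorithms. Throughout, $q=1-p$.

**RMTF$_p$** ($0<p\le1$): The accessed item is moved to the front with probability $p$. RMTF is the case $p=1/2$, and Move-To-Front (MTF) is the case $p=1$.

**COUNTER$_k$** [19]: Every item has a counter modulo $k$, initialized independently and uniformly. An access decrements the counter, and the item is moved to the front if the result is zero. BIT is COUNTER$_2$.

**MMTF** (Markov-Move-To-Front) [15]: Every item has an independent copy of a finite irreducible Markov chain, started in the stationary distribution. An access advances the item's chain one step, and the item is moved to the front if the new state is in a fixed nonempty set of *designated* states. The family contains the algorithms above, as well as the general COUNTER and RANDOM-RESET algorithms of [19].

**TS$_p$** (Time-Stamp, $0\le p\le1$) [1]: With probability $p$, the accessed item $x$ is moved to the front. Otherwise a *time-stamp step* is taken: $x$ is inserted just before the foremost item that precedes it and that, since the previous access to $x$, has either not been accessed or been accessed once, with a time-stamp step. The step does nothing if there is no such item or no previous access. The deterministic Time-Stamp algorithm is TS$_0$.

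**COMB** [3]: The whole sequence is served by BIT with probability $4/5$ and by TS$_0$ otherwise.

All of these except COMB share a description in the terms of [5]. Let $\mu=(\mu_1,\mu_2,\dots)$ be a distribution on the positive integers with finite mean $\kappa$. An algorithm without paid transpositions is *stationary with age distribution $\mu$* if its list can be described as follows.

- Independently of the input, there are random *ages* $K_x(m)$, $m\ge0$, each with distribution $\mu$. The sequences of ages of different items are independent.
- When $x$ has been requested $m$ times, its *critical request* is the $K_x(m)$th most recent of these. It has none if $K_x(m)>m$.
- The items with a critical request come first, ordered from the latest critical request to the earliest. The other items follow in their initial order.

A stationary algorithm is *monotone* if $\mu_1\ge\mu_2\ge\cdots$.

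**Lemma 1.** *Every MMTF algorithm is monotone. For RMTF$_p$, $\mu_j=pq^{j-1}$, and for COUNTER$_k$, $\mu$ is uniform on $\{1,\dots,k\}$. TS$_p$ is stationary with $\mu=(p,q,0,\dots)$.*

*Proof.* Extend the chain of $x$ to a stationary chain indexed by all integers, with time $m\ge1$ corresponding to the $m$th access. Let $K_x(m)$ be the least $j\ge1$ such that the state at time $m-j+1$ is designated. The critical request is then the last one that sent $x$ to the front. By stationarity, $\mu_j$ is the probability that the state is designated at time $0$ but not at times $1,\dots,j-1$. This is non-increasing in $j$ and decays exponentially. The two special cases follow.

For TS$_p$, let $K_x(m)=2$ if the $m$th access to $x$ takes a time-stamp step and $K_x(m)=1$ otherwise, and draw $K_x(0)$ from $\mu$. The condition in a time-stamp step says precisely that the other item has no critical request later than the previous access to $x$. The description follows by induction. □

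## 3 Relative Worst Order Analysis

Let $A_W(I)$ be the maximum of $A(I')$ over all permutations $I'$ of $I$, and define $A_W^\star$ in the same way. Following [10,11], let

$$c_u(A,B)=\inf\{c\mid \exists b\,\forall I: A_W(I)\le c\,B_W(I)+b\},$$
$$c_l(A,B)=\sup\{c\mid \exists b\,\forall I: A_W(I)\ge c\,B_W(I)-b\}.$$

If $c_u(A,B)\le1$, then $A$ is *at least as good as* $B$. If also $c_l(A,B)<1$, then $A$ is *better* than $B$. Two algorithms are *incomparable* if neither is at least as good as the other. The *worst order ratio* of $A$ is $WR_{A,\mathrm{OPT}}=c_u(A,\mathrm{OPT})$, where OPT is an optimal offline algorithm.

We write $O(1)$ for a quantity bounded in absolute value by a constant that depends only on the algorithms and on $\ell$. Sums over $\{a,b\}$ range over unordered pairs of distinct items.

The best static list is sorted by frequency and has cost

$$\mathrm{STAT}(I)=|I|+\sum_{\{a,b\}}\min(n_a,n_b).$$

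By the next observation, the worst order ratio is also the worst-case asymptotic ratio to the best static list.

**Lemma 2.** $\mathrm{OPT}_W(I)=\mathrm{STAT}(I)+O(1)$.

*Proof.* OPT can sort the list at the outset with at most $\binom\ell2$ paid transpositions. For the lower bound, arrange $I$ in rounds, where round $j$ has one request to each item with $n_x\ge j$. Suppose a round requests $a$ and later $b$. Either $b$ is in front of $a$ at the first of these requests, or $a$ is in front of $b$ at the second, or $b$ passes $a$ in between by a paid transposition. Thus the pair contributes at least one to the partial cost in each of $\min(n_a,n_b)$ rounds. □

## 4 List Factoring

Let $I_{ab}$ be the subsequence of requests to $a$ and $b$, served on the list containing only these two items in their initial order. Let $A^\star_{ab}(I)$ be the expected number of requests in $I$ to one of the two items at which the other is in front of it. Without paid transpositions,

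$$A(I)=|I|+\sum_{\{a,b\}}A^\star_{ab}(I).$$

The factoring lemma of [14] assumes two properties. The *pairwise property* says that $A^\star_{ab}(I)=A^\star(I_{ab})$. The *worst order projection property* says that every sequence has a worst ordering whose projections onto all pairs are worst orderings. For randomized algorithms, [14] requires both properties for every outcome of the random choices. We will see in Section 7 that RMTF does not meet this requirement, so we factor the expected cost instead.

Let $F(\alpha,\beta)$ be a continuous symmetric function of two nonnegative reals, homogeneous of degree one, with $F(\alpha,0)=0$. We say that $A$ has *profile* $F$ if

$$A_W(I)=|I|+\sum_{\{a,b\}}F(n_a,n_b)+O(1).$$

A profile is determined by the function $f(s)=F(1,s)$ on $[0,1]$, which we also call the profile.

Fix a stationary algorithm. Let $K$ have distribution $\mu$. Let $G(j)=\mu_1+\dots+\mu_j$ for integers $j\ge0$, and extend $G$ linearly between consecutive integers. The algorithm is monotone exactly when $G$ is concave.

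Given a sequence $J$ over two items, repeat it infinitely in both directions. For a request $e$, let $N_k(e)$ be the number of requests to the other item between $e$ and the $k$th previous request to the same item. The *cyclic cost* of $J$ is

$$C(J)=\sum_{e\in J}\ \sum_{k\ge1}\mu_k\,G(N_k(e)).$$

It is zero if at most one item occurs in $J$.

**Lemma 3.** *For a stationary algorithm, $|A^\star_{ab}(I)-C(I_{ab})|\le2\kappa$. Consequently,*

$$\Big|A(I)-|I|-\sum_{\{a,b\}}C(I_{ab})\Big|\le\kappa\ell(\ell-1).\tag{1}$$

*Proof.* Let $e$ be the $i$th request to $a$, and condition on $K_a(i-1)=k$. If $k<i$, then $a$ has a critical request, and $b$ has been requested $N_k(e)$ times since. Hence $b$ is in front of $a$ exactly when its age is at most $N_k(e)$. By independence, this has probability $G(N_k(e))$.

For each $k$, at most $k$ indices $i$ remain, and each contributes an error of at most one. The requests to $a$ therefore give a total error of at most $\sum_kk\mu_k=\kappa$. The same holds for $b$. □

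To prove that $F$ is the profile, it now suffices to show two things: that $C(J)\le F(n_a,n_b)$ for every two-item sequence $J$, and that every sequence has an ordering which attains this bound, up to $O(1)$, for all pairs at once. That ordering is then asymptotically worst.

## 5 Worst Orderings

### 5.1 Monotone Algorithms

Give the $i$th request to $x$ the time $i/n_x$. The *even ordering*, $\mathrm{Even}(I)$, lists the requests by time, breaking ties by the initial list order. For example, if $\mathcal L=(a,b,c)$ and $(n_a,n_b,n_c)=(4,3,2)$, it is $\langle a,b,a,c,b,a,a,b,c\rangle$.

**Theorem 1.** *Let $A$ be monotone. For every $I$,*

$$A_W(I)\le A(\mathrm{Even}(I))+2\kappa\ell(\ell-1),$$

*and $A$ has the profile given, for $\alpha,\beta>0$, by*

$$F(\alpha,\beta)=\alpha\,\mathbb E\,G(K\beta/\alpha)+\beta\,\mathbb E\,G(K\alpha/\beta).\tag{2}$$

*Proof.* Let $J$ have $\alpha>0$ requests to $a$ and $\beta>0$ requests to $b$. Let $y_i$ be the number of requests to $b$ before the $i$th request to $a$, extended to all integers $i$ by $y_{i+\alpha}=y_i+\beta$. The requests to $a$ contribute

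$$\sum_k\mu_k\sum_{i=1}^{\alpha}G(y_i-y_{i-k})$$

to $C(J)$. For every $k$, we have $\sum_{i=1}^{\alpha}(y_i-y_{i-k})=k\beta$. Since $G$ is concave, the inner sum is at most $\alpha\,G(k\beta/\alpha)$. Adding the symmetric bound for $b$ gives $C(J)\le F(\alpha,\beta)$.

Now let $J$ be the projection of $\mathrm{Even}(I)$ onto $a$ and $b$. If $b$ wins ties, then $y_i=\lfloor i\beta/\alpha\rfloor$, and otherwise $y_i=\lceil i\beta/\alpha\rceil-1$. These formulas hold for all integers $i$. In both cases, $y_i-y_{i-k}$ is $\lfloor k\beta/\alpha\rfloor$ or $\lceil k\beta/\alpha\rceil$. As $G$ is linear between these two values, the bound on the inner sum is attained for every $k$. The same argument applies to the requests to $b$.

Thus $C(J)=F(\alpha,\beta)$ for all pairs simultaneously, and both claims follow from (1). □

Since the ordering does not depend on $\mu$, it is also asymptotically worst for any finite random mixture of monotone algorithms, such as the one in [2].

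We will use a second form of (2). For monotone $\mu$, let $Z$ be independent of $K$ with $\Pr(Z=j)=j(\mu_j-\mu_{j+1})$. These probabilities sum to one. We have $G(t)=\mathbb E\min(1,t/Z)$, since both sides vanish at zero and have slope $\mu_j$ on $(j-1,j)$. With $R=K/Z$, this gives

$$F(\alpha,\beta)=\mathbb E\big[\min(\alpha,R\beta)+\min(\beta,R\alpha)\big].\tag{3}$$

In particular, $f$ is concave. Also, if $K'$ is an independent copy of $K$, then

$$f(1)=2\Pr(K'\le K)=1+\chi,\qquad\text{where }\chi=\sum_j\mu_j^2.\tag{4}$$

### 5.2 Time-Stamp and COMB

TS$_p$ is monotone only for $p\ge1/2$. For the remaining values, we use a decomposition similar to the phase partitions in [1,3]. Cut the infinite repetition of a two-item sequence between every two consecutive requests to the same item. The resulting *pieces* are alternating sequences.

**Lemma 4.** *Consider TS$_p$ and a sequence $J$ containing two items. If there are no cuts, then $C(J)=(1-pq)|J|$. Otherwise $C(J)$ is the sum of $\gamma(d)$ over the lengths $d$ of the pieces in one period, where*

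$$\gamma(1)=0,\qquad\gamma(2)=1+q,\qquad\gamma(d)=2-q^2+(d-3)(1-pq)\quad(d\ge3).$$

*Proof.* Here $G(0)=0$, $G(1)=p$, and $G(j)=1$ for $j\ge2$. The contribution of a request to $a$ is determined by the requests just before it:

| preceding requests | $aa$ | $bb$ | $bba$ | $aba$ | $aab$ | $bab$ |
|---|---|---|---|---|---|---|
| contribution | $0$ | $1$ | $q$ | $pq$ | $p$ | $p^2+q=1-pq$ |

The last column handles the case without cuts. Otherwise, charge to each piece all its requests except the first, together with the first request of the next piece. The charge is $0$ for $d=1$ and $1+q$ for $d=2$. For $d\ge3$ it is $1+p+(d-3)(1-pq)+pq$, and $1+p+pq=2-q^2$. □

We need two more orderings. In the *zigzag ordering*, round $j$ has one request to each item with $n_x\ge j$. Odd rounds follow the initial list order, and even rounds follow its reverse.

The *dyadic ordering* consists of phases in which all request rates are powers of two. For $n_x>0$ and $\theta\in[0,1)$, let

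$$\nu_x(\theta)=2^{\lfloor\theta+\log_2n_x\rfloor}.$$

Divide $[0,1)$ into at most $\ell+1$ intervals $\Theta$ on which all the $\nu_x$ are constant, and put $\lambda_\Theta=2\ln2\int_\Theta2^{-\theta}d\theta$. The fractional part of $\theta+\log_2n_x$ runs once through $[0,1)$, so

$$\sum_\Theta\lambda_\Theta\,\nu_x(\Theta)=2\ln2\cdot n_x\int_0^12^{-t}\,dt=n_x.\tag{5}$$

There is one phase for each interval $\Theta$. In it, $x$ is requested at the times $i/\nu_x(\Theta)\le\lambda_\Theta$, $i=1,2,\dots$. Ties are broken by increasing rate. Among equal rates, they are broken by the initial list order for odd $i$ and by its reverse for even $i$. The phases are concatenated, and the at most $\ell+1$ unused requests to each item are appended.

**Theorem 2.** *TS$_p$ and COMB have the profile*

$$F(\alpha,\beta)=(3v-2u)\min(\alpha,\beta)+(u-v)\big(\min(\alpha,2\beta)+\min(\beta,2\alpha)\big),\tag{6}$$

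*where $v=\max(1+q,\,2-2pq)$ and $u=\max(v,\,2-q^2)$ for TS$_p$, and $u=v=8/5$ for COMB. The following orderings are asymptotically worst:*

- *the zigzag ordering, for COMB and for $p\le(3-\sqrt5)/2$;*
- *the dyadic ordering, for $(3-\sqrt5)/2<p<1/2$;*
- *the even ordering, for $p\ge1/2$.*

*Proof.* Formula (6) says that $f$ is linear on $[0,\frac12]$ and on $[\frac12,1]$, with $f(0)=0$, $f(\frac12)=u/2$, and $f(1)=v$.

For $p\ge1/2$, we have $v=2-2pq$ and $u=2-q^2$. Theorem 1 gives $f(s)=pG(s)+qG(2s)+s(pG(1/s)+q)$, which has exactly this form.

Now let $p<1/2$, so that $v=1+q$ and $1-pq\le v/2$. Since $3/2\le v\le u\le2$, the coefficients in (6) are nonnegative. Hence $F$ is superadditive.

For the upper bound, it therefore suffices to bound the cost of each piece by the value of $F$ at its two request counts. We have $\gamma(1)=F(1,0)$ and $\gamma(2)=F(1,1)$. For $d\ge3$,

$$\gamma(d)\le u+(d-3)v/2.$$

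If $d$ is odd, the right-hand side is $F(2,1)+\frac{d-3}2F(1,1)\le F(\frac{d+1}2,\frac{d-1}2)$. If $d$ is even, it is at most $dv/2=F(\frac d2,\frac d2)$, because $u\le3v/2$. A sequence $J$ without cuts costs at most $v|J|/2$, which is also the required bound.

For the lower bound, consider a pair with $n_a\ge n_b>0$. We have two cases.

First, assume $p\le(3-\sqrt5)/2$. Then $u=v$ and $F(n_a,n_b)=vn_b$. The projection of the zigzag ordering begins with $n_b$ rounds that alternate between $ab$ and $ba$. All but at most two of these are pieces, so the cyclic cost is at least $v(n_b-2)$.

Next, assume $p>(3-\sqrt5)/2$, so that $u=\gamma(3)$. Consider a phase of the dyadic ordering. If $\nu_a=\nu_b$, the projection of the phase alternates between $ab$ and $ba$ as above. Otherwise $\nu_a\ge2\nu_b$, and consecutive requests to $b$ are separated by at least two requests to $a$. Then all but at most two of the requests to $b$ lie in a piece $aba$. In both cases, the phase contributes at least $\lambda_\Theta F(\nu_a,\nu_b)-O(1)$.

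If $n_a\ge2n_b$, then $\nu_a\ge2\nu_b$ in every phase. If $n_a\le2n_b$, then $\nu_b\le\nu_a\le2\nu_b$ in every phase. Since $F$ is linear on each of these two cones, (5) shows that the contributions sum to at least $F(n_a,n_b)-O(1)$.

Finally, consider COMB. BIT has the same age distribution as TS$_{1/2}$. Thus (1) holds for COMB, with an $O(1)$ bound, if the cyclic costs for $p=1/2$ and $p=0$ are averaged with weights $4/5$ and $1/5$. This gives $\gamma(2)=\gamma(3)=8/5$, with $4/5$ in place of $1-pq$. The upper bound and the first case above now apply with $u=v=8/5$. □

For $0<p<1/2$ and $n_a=n_b=n$, the even ordering has cyclic cost $(2-2pq)n<vn$. So monotonicity cannot be dropped from Theorem 1, even when all ages are one or two.

## 6 Algorithm Comparisons

With the profiles known, we first compare each algorithm to OPT and then compare the algorithms to each other.

### 6.1 Comparison with the Offline Optimum

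Let $H_\ell=\sum_{i=1}^\ell1/i$.

**Lemma 5.** *Suppose that $A$ has the profile*

$$F(\alpha,\beta)=\sum_rw_r\big(\min(\alpha,r\beta)+\min(\beta,r\alpha)\big),$$

*where the sum is over countably many $r>0$, $w_r\ge0$, $W=\sum_rw_r(r+4)<\infty$, and $F(1,1)\ge1$. Let $\rho=2\sum_rw_r\sqrt r$. Then*

$$\rho-W/H_\ell\le WR_{A,\mathrm{OPT}}\le\rho.$$

*Proof.* Let $n=|I|$. Summing over ordered pairs,

$$A_W(I)=n+\sum_rw_r\sum_{a\ne b}\min(n_a,rn_b)+O(1).$$

For the upper bound, let $N(t)$ be the number of items with $n_x>t$, and let

$$M=\sum_{a,b}\min(n_a,n_b)=\int_0^\infty N(t)^2\,dt,$$

where the terms $a=b$ are included. Then $\mathrm{STAT}(I)=(n+M)/2$. By the Cauchy–Schwarz inequality,

$$\sum_{a,b}\min(n_a,rn_b)=\int_0^\infty N(t)N(t/r)\,dt\le\sqrt r\,M.$$

After weighting by $w_r$, the terms $a=b$ sum to $F(1,1)n/2\ge n/2$. Hence $A_W(I)\le n/2+\rho M/2+O(1)$. Since $\rho\ge F(1,1)\ge1$, this is at most $\rho\,\mathrm{STAT}(I)+O(1)$, and Lemma 2 applies.

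For the lower bound, request the $i$th item $T/i^2$ times, where $T$ is a multiple of $(\ell!)^2$. Then $\mathrm{STAT}(I)=TH_\ell$. For fixed $i$ and $r$, the function $g(t)=\min(i^{-2},rt^{-2})$ is non-increasing and at most $i^{-2}$. Its integral over $(0,\infty)$ is $2\sqrt r/i$, and its integral over $(\ell,\infty)$ is at most $r/\ell$. Therefore

$$\sum_{1\le j\le\ell,\ j\ne i}g(j)\ge\int_0^\ell g(t)\,dt-\frac2{i^2}\ge\frac{2\sqrt r}i-\frac r\ell-\frac2{i^2}.$$

Summing over $i$ and $r$ gives $A_W(I)\ge T(\rho H_\ell-W)-O(1)$. Let $T$ tend to infinity. □

**Theorem 3.** *For a monotone algorithm, let*

$$\rho=2\,\mathbb E\big[\sqrt K\big]\;\mathbb E\big[\sqrt K-\sqrt{K-1}\big].$$

*For TS$_p$ and COMB, let $\rho=v+2(\sqrt2-1)(u-v)$. In each case, the worst order ratio is at most $\rho$ for every $\ell$ and tends to $\rho$ as $\ell\to\infty$.*

*Every monotone algorithm has $\rho>4/3$. For COUNTER$_k$, $\rho\to4/3$ as $k\to\infty$. For RMTF$_p$, $\rho\to\pi/2$ as $p\to0$.*

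*Proof.* For TS$_p$ and COMB, apply Lemma 5 to (6), with $w_1=(3v-2u)/2$ and $w_2=u-v$.

For a monotone algorithm, apply it to (3), with $w_r=\Pr(R=r)$. The hypotheses hold by $\mathbb ER\le\kappa$ and (4). We obtain $\rho=2\,\mathbb E[\sqrt K]\,\mathbb E[Z^{-1/2}]$, and

$$\mathbb E[Z^{-1/2}]=\sum_j\sqrt j\,(\mu_j-\mu_{j+1})=\mathbb E\big[\sqrt K-\sqrt{K-1}\big].$$

A uniformly chosen element of $\{1,\dots,Z\}$ has distribution $\mu$, and $\frac1z\sum_{j=1}^z\sqrt j>\frac23\sqrt z$. Hence

$$\rho>\tfrac43\,\mathbb E[Z^{1/2}]\,\mathbb E[Z^{-1/2}]\ge\tfrac43.$$

For COUNTER$_k$, $\rho=2k^{-3/2}\sum_{j=1}^k\sqrt j$, which tends to $4/3$. For RMTF$_p$, we have $\mu_j-\mu_{j+1}=p\mu_j$, so $\rho=2(\mathbb E\sqrt{pK})^2$. The variable $pK$ has mean one and converges in distribution to a standard exponential variable. Thus $\rho\to2\,\Gamma(3/2)^2=\pi/2$. □

In particular, by moving rarely enough, RMTF$_p$ guarantees on every sequence a ratio arbitrarily close to the one that MTF guarantees on independent requests.

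### 6.2 Direct Comparisons

**Lemma 6.** *Let $A$ and $B$ have profiles $f_A$ and $f_B$. For every $\ell\ge2$, $A$ is at least as good as $B$ if and only if $f_A\le f_B$ on $[0,1]$. It is better if and only if, in addition, $f_A\ne f_B$.*

*Proof.* If $f_A\le f_B$, summing over pairs gives $A_W(I)\le B_W(I)+O(1)$. If the profiles are equal, the reverse inequality also holds. On sequences that request only two items, in the rational ratio $1:s$, the quotient $A_W/B_W$ tends to

$$\frac{1+s+f_A(s)}{1+s+f_B(s)}.$$

By continuity, $f_A>f_B$ at some point implies $c_u(A,B)>1$, and $f_A<f_B$ at some point implies $c_l(A,B)<1$. □

**Lemma 7.** *The profile $f_k$ of COUNTER$_k$ is the piecewise linear interpolation, at the multiples of $1/k$, of*

$$h_k(s)=s\Big(\frac32-\frac s2+\frac1k\Big).$$

*The profile of any monotone algorithm satisfies $f(s)\ge s\big(\frac32-\frac s2+\frac\chi2\big)$ on $[0,1]$.*

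*Proof.* For COUNTER$_k$, $G(t)=\min(1,t/k)$. By (2),

$$f_k(s)=s\,\frac{k+1}{2k}+\frac1{k^2}\sum_{j=1}^k\min(sk,j).$$

This is linear between multiples of $1/k$. At $s=m/k$, the sum is $mk-m(m-1)/2$, which gives $h_k(s)$.

For the second claim, let $s>0$, and let $X$ and $X'$ be independent with distribution function $G$. We may take $K=\lceil X\rceil$, and then $K-X$ is uniform on $[0,1)$ and independent of $K$. Put $P=\Pr(X'<sX)=\mathbb E\,G(sX)$. By concavity, $P\ge s\,\mathbb E\,G(X)=s/2$.

The slope of $G$ on $[0,K]$ is at least $\mu_K$, so

$$\mathbb E\,G(sK)\ge\mathbb E\big[G(sX)+s(K-X)\mu_K\big]=P+s\chi/2.$$

Also, $\mathbb E\,G(K/s)\ge\mathbb E\,G(X/s)=1-P$. Hence $f(s)\ge s+(1-s)P+s\chi/2$, and the claim follows from $P\ge s/2$. □

Thus the pointwise infimum of all monotone profiles is $s(3-s)/2$, and the COUNTER$_k$ algorithms approach it at all frequency ratios simultaneously.

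**Theorem 4.** *For every $\ell\ge2$, the following hold.*

1. *COUNTER$_{k+1}$ is better than COUNTER$_k$ for all $k\ge1$.*
2. *If $A$ is monotone, then COUNTER$_k$ is better than $A$ for all $k\ge2/\sum_j\mu_j^2$.*
3. *COUNTER$_5$ is better than COMB and than every TS$_p$.*

*Proof.* We use Lemma 6 throughout.

For the first claim, $f_k$ is concave and $f_{k+1}$ is linear between multiples of $1/(k+1)$. It is therefore enough to compare them at $s=m/(k+1)$, $1\le m\le k+1$. There $sk=m-s$, so the interpolation error is $h_k(s)-f_k(s)=s(1-s)/(2k^2)$. Hence

$$f_k(s)-f_{k+1}(s)=\frac s{k(k+1)}-\frac{s(1-s)}{2k^2}>0.$$

For the second, $h_k$ is concave, so Lemma 7 gives $f_k\le h_k\le f_A$. By (4), $f_k(1)=1+1/k<1+\chi=f_A(1)$.

For the third, let $f$ be the profile (6). For TS$_p$, we have $u\ge\max(1+q,2-q^2)\ge8/5$, and for COMB, $u=8/5$. The concave function $f_5$ has initial slope $8/5$, so $f_5(s)\le us=f(s)$ on $[0,\frac12]$. On $[\frac12,1]$, we have $f_5(s)\le h_5(s)\le\frac{29}{20}s<vs\le f(s)$. □

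Competitive analysis ranks large counters quite differently. If the items are requested cyclically, $k$ times each, then COUNTER$_k$ pays about $(k+1)/2$ times as much as MTF on a long list.

We now return to the two randomized algorithms of [14].

**Theorem 5.** *For every $\ell\ge2$, the following hold.*

1. *BIT is better than RMTF$_p$ if $p\ge2/3$, and they are incomparable if $p<2/3$.*
2. *COUNTER$_3$ is better than both BIT and RMTF.*
3. *In the partial cost model, $c_l(\mathrm{BIT},\mathrm{RMTF})=7/8$ and $c_u(\mathrm{BIT},\mathrm{RMTF})=9/8$.*

*Proof.* The profile $f_2$ of BIT interpolates the values $0,\frac78,\frac32$ at $0,\frac12,1$. Let $f$ be the profile of RMTF$_p$, which is concave. By (2), $f(s)/s\to\mu_1\kappa+1=2$ as $s\to0$. By (4), $f(1)=2/(1+q)$. Since $G(j)=1-q^j$, summing geometric series gives

$$2f(\tfrac12)=3-\mathbb E\big[q^{\lfloor K/2\rfloor}+q^{\lceil K/2\rceil}+q^{2K}\big]=\frac{2(1+q)}{1+q+q^2}.$$

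For small $s>0$, we always have $f_2(s)=7s/4<f(s)$. If $p<2/3$, then $f(1)<3/2$, and the algorithms are incomparable. If $p\ge2/3$, then $f(1)\ge3/2$ and $f(\frac12)\ge12/13>7/8$, so $f\ge f_2$ by concavity.

From now on, let $p=1/2$, so that $f(\frac12)=6/7$ and $f(1)=4/3=f_3(1)$. Concavity gives

$$f(\tfrac13)\ge\tfrac47>\tfrac59=f_3(\tfrac13),\qquad f(\tfrac23)\ge\tfrac{64}{63}>1=f_3(\tfrac23).$$

Hence COUNTER$_3$ is better than RMTF. It is better than BIT by Theorem 4.

In the partial cost model, the argument of Lemma 6 shows that $c_l$ and $c_u$ are the infimum and supremum of $f_2/f$ on $(0,1]$. The inequality $f_2\le\frac98f$ holds at $0$, $\frac12$, and $1$, hence everywhere, and it is tight at $1$. On $[0,\frac12]$, we have $f(s)\le2s$ and $f_2(s)=7s/4$. On $[\frac12,1]$, we have $f(s)\le12s/7$ and $f_2(s)\ge3s/2$. Thus $f_2\ge\frac78f$, and this is tight as $s\to0$. □

Table 1 collects some values. The quantity $f(s)/s$ is the asymptotic partial cost of a pair, in worst order, per request to its less frequent item.

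| Algorithm | $f(s)/s$, $s\to0$ | $f(s)/s$, $s=\frac12$ | $f(1)$ | $\rho$ |
|---|---|---|---|---|
| MTF, TS$_0$ | $2$ | $2$ | $2$ | $2$ |
| RMTF | $2$ | $12/7$ | $4/3$ | $\approx1.815$ |
| BIT | $7/4$ | $7/4$ | $3/2$ | $\approx1.707$ |
| COMB | $8/5$ | $8/5$ | $8/5$ | $8/5$ |
| COUNTER$_3$ | $5/3$ | $14/9$ | $4/3$ | $\approx1.596$ |
| RMTF$_p$, $p\to0$ | $2$ | $4/3$ | $1$ | $\pi/2$ |
| COUNTER$_5$ | $8/5$ | $36/25$ | $6/5$ | $\approx1.499$ |
| COUNTER$_k$, $k\to\infty$ | $3/2$ | $5/4$ | $1$ | $4/3$ |

**Table 1.** Profiles and limiting worst order ratios.

## 7 The Worst Order Projection Property

In Section 5, the asymptotically worst orderings of the pairs always fit together. This does not follow from the pairwise property.

Let $D$ be the deterministic algorithm that moves an item to the front on its $i$th access exactly when $i\equiv3,5,7$, or $0\pmod8$. The relative order of two items depends only on the requests to them, so $D$ has the pairwise property.

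**Lemma 8.** *Let $\mathcal L=(a,b,c)$, and let $(n_a,n_b,n_c)=(32m,24m,8m)$ for an integer $m\ge1$. Then*

$$\sum_{\{x,y\}}D_W^\star(I_{xy})=91m\qquad\text{and}\qquad D_W^\star(I)\le91m-m/2.$$

*Proof.* Call a request that triggers a move to the front a *mark*. In any ordering, the $j$th *gap* of $x$ is the part of the sequence after the $(j-1)$st mark of $x$, up to and including the $j$th. The first gap starts at the beginning of the sequence. The *weight* of a gap is the number of requests to $x$ in it. The weights repeat the pattern $3,2,2,1$, and the items $a,b,c$ have $16m$, $12m$, and $4m$ gaps.

Let $x$ initially precede $y$, and let $y$ have $z$ marks. A request to $x$ can find $y$ in front only if its gap contains a mark of $y$. So the cost of the pair is at most $n_y$ plus the weight of the gaps of $x$ that contain a mark of $y$. This is at most $n_y$ plus the weight of the $z$ heaviest gaps of $x$.

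On two items, this bound is attained. Divide the requests to each item into blocks ending at its marks, and insert the blocks of $y$, one each, just before the $z$ heaviest blocks of $x$. The worst order costs of the pairs $ab$, $ac$, and $bc$ are therefore

$$24m+28m,\qquad8m+12m,\qquad8m+11m,$$

with sum $91m$.

Now fix an ordering of $I$. Let $\Delta_{xy}\ge0$ be the amount by which the cost of the pair $xy$ falls short of its worst order cost.

Let gap $j$ of $a$ have weight $w_j$ and contain $t_j$ marks of $b$. Put $t_j^*=1$ if $w_j\ge2$ and $t_j^*=0$ otherwise, and let $\phi_j(t)=w_j\min(t,1)-\frac32t$. Since $\sum_jt_j\le12m=\sum_jt_j^*$,

$$\Delta_{ab}\ge\sum_jw_j\big(t_j^*-\min(t_j,1)\big)\ge\sum_j\big(\phi_j(t_j^*)-\phi_j(t_j)\big).$$

Each term with $t_j\ne t_j^*$ is at least $1/2$, so there are at most $2\Delta_{ab}$ such gaps.

The same argument applies to $c$, with $5/2$ in place of $3/2$. With at most $2\Delta_{ac}$ exceptions, a gap of $a$ contains exactly one mark of $c$ if its weight is 3, and none otherwise. Call a gap of $a$ *regular* if it is an exception for neither $b$ nor $c$.

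Call a gap of $b$ *missed* if it has weight 3 and contains no mark of $c$. There are $3m$ gaps of weight 3 and $4m$ marks of $c$. If $e$ gaps are missed, the gaps of $b$ containing a mark of $c$ have total weight at most $2\cdot4m+(3m-e)$. Hence $e\le\Delta_{bc}$.

Divide the gaps of $a$ into $m$ groups of sixteen consecutive gaps, and suppose all gaps in some group are regular. The group contains twelve consecutive marks of $b$, numbered $i+1,\dots,i+12$, say. Each of the gaps $i+3$, $i+6$, $i+9$, and $i+12$ of $b$ lies within two adjacent gaps of $a$ of weight 2, and so contains no mark of $c$. These four indices cover all residues modulo 4, so one of the four gaps has weight 3 and is missed.

Every group thus contains a gap of $a$ that is not regular or a gap of $b$ that is missed. Hence $m\le2\Delta_{ab}+2\Delta_{ac}+\Delta_{bc}$, and the total shortfall is at least $m/2$. □

**Theorem 6.** *For deterministic online algorithms without paid transpositions, neither the pairwise property nor the worst order projection property implies the other, even on lists of three items.*

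*Proof.* By Lemma 8, $D$ has the first property but not the second.

For the converse, let $B$ leave the list unchanged until a third distinct item is requested, and act as MTF from that request on. On two items, $B$ never moves anything, so all orderings have the same cost. Thus $B$ has the worst order projection property. However, for $\mathcal L=(a,b,c)$ and $I=\langle a,b,c,c\rangle$, we have $B^\star_{ac}(I)=1$ and $B^\star(I_{ac})=2$. □

On any finite sequence, RMTF behaves as $D$ with positive probability, so it cannot be factored outcome by outcome. On the other hand, if the counters of $D$ are initialized independently and uniformly modulo 8, the result is an MMTF algorithm. By Theorem 1, the linear shortfall of Lemma 8 then becomes $O(1)$.

## 8 Open Problems

Theorems 1 and 2 cover the stationary algorithms that are monotone or have ages at most two. We do not know whether every stationary algorithm has a profile, that is, whether asymptotically worst orderings of the pairs can always be combined.

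It would also be interesting to determine the infimum of the limiting worst order ratio over all stationary algorithms. Our proof of the lower bound $4/3$ uses monotonicity.

## References

1. S. Albers. Improved randomized on-line algorithms for the list update problem. *SIAM J. Comput.* 27(3):682–693, 1998.
2. S. Albers and M. Mitzenmacher. Revisiting the COUNTER algorithms for list update. *Inform. Process. Lett.* 64:155–160, 1997.
3. S. Albers, B. von Stengel, and R. Werchner. A combined BIT and TIMESTAMP algorithm for the list update problem. *Inform. Process. Lett.* 56:135–139, 1995.
4. E. Altman, B. Gaujal, and A. Hordijk. Balanced sequences and optimal routing. *J. ACM* 47(4):752–775, 2000.
5. C. Ambühl, B. Gärtner, and B. von Stengel. Optimal lower bounds for projective list update algorithms. *ACM Trans. Algorithms* 9(4), 2013. arXiv:1002.2440.
6. P. Arnoux, C. Mauduit, I. Shiokawa, and J. Tamura. Complexity of sequences defined by billiard in the cube. *Bull. Soc. Math. France* 122:1–12, 1994.
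7. J. L. Bentley and C. C. McGeoch. Amortized analyses of self-organizing sequential search heuristics. *Commun. ACM* 28:404–411, 1985.
8. J. R. Bitner. Heuristics that dynamically organize data structures. *SIAM J. Comput.* 8(1):82–110, 1979.
9. A. Blum, S. Chawla, and A. Kalai. Static optimality and dynamic search-optimality in lists and trees. *Algorithmica* 36:249–260, 2003.
10. J. Boyar and L. M. Favrholdt. The relative worst order ratio for online algorithms. *ACM Trans. Algorithms* 3(2), 2007.
11. J. Boyar, L. M. Favrholdt, and K. S. Larsen. Relative worst-order analysis: a survey. arXiv:1802.07080, 2018.
12. F. R. K. Chung, D. J. Hajela, and P. D. Seymour. Self-organizing sequential search and Hilbert's inequalities. *J. Comput. Syst. Sci.* 36(2):148–157, 1988.
13. C. Coester. Transposition is nearly optimal for IID list update. arXiv:2603.10244, 2026.
14. M. R. Ehmsen, J. S. Kohrt, and K. S. Larsen. List factoring and relative worst order analysis. *WAOA 2010*, LNCS 6534, 118–129. arXiv:1009.5787.
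15. T. Garefalakis. A new family of randomized algorithms for list accessing. *ESA 1997*, LNCS 1284.
16. G. H. Gonnet, J. I. Munro, and H. Suwanda. Exegesis of self-organizing linear search. *SIAM J. Comput.* 10(3):613–637, 1981.
17. B. Hajek. Extremal splittings of point processes. *Math. Oper. Res.* 10(4):543–556, 1985.
18. J. Hubbard. Generalized Wigner lattices in one dimension and some applications to tetracyanoquinodimethane (TCNQ) salts. *Phys. Rev. B* 17:494–505, 1978.
19. N. Reingold, J. Westbrook, and D. D. Sleator. Randomized competitive algorithms for the list update problem. *Algorithmica* 11:15–32, 1994.
20. D. D. Sleator and R. E. Tarjan. Amortized efficiency of list update and paging rules. *Commun. ACM* 28(2):202–208, 1985.
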